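# The HSIC-ANOVA decomposition for correlated inputs: uniqueness and optimal estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the nonnegative sensitivity measures that, like the HSIC, depend affinely and continuously on the kernel of each variable. Such a measure is either a weighted sum of squared joint cumulants of the kernel features, or it can assign a total index arbitrarily close to one to inputs that are pure noise. The HSIC with augmented kernels is of the second kind. It follows that the HSIC-ANOVA decomposition has exactly one extension in this class that ignores noise. We then determine, up to geometric factors, which weights keep the measure bounded in every dimension under a Poincaré inequality. Finally, for interactions of order at most $d$, we estimate all $p$ first-order and total indices from $n$ samples in $O(n^2p)$ operations, at the minimax rate $n^{-1/2}+p^{d/2}/n$.

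## 1. Introduction

Global sensitivity analysis divides the uncertainty in the output of a model
$$Y=f(X),\qquad X=(X_1,\dots,X_p),$$
among the inputs and their interactions. We let each variable take values in a separable Hilbert space, and we allow the inputs to be dependent.

For independent inputs, the Sobol' decomposition [23] splits the output variance into nonnegative terms, one for each subset of inputs. Da Veiga [6, Theorem 4] obtained a similar decomposition of the Hilbert–Schmidt Independence Criterion (HSIC) [10], known as HSIC-ANOVA. For dependent inputs, generalized Hoeffding decompositions [4, 7, 11] split the function $f$, but the resulting shares of variance can be negative. Shapley effects [6, 20] give one number per input and do not separate the interactions.

Larsen and Alexanderian [15] proved that the HSIC with augmented kernels is monotone under marginalization for every input law. This gives first-order and total indices in $[0,1]$. They closed with two problems: to find an analogue of HSIC-ANOVA without independence, and to make the indices usable in high dimensions.

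Both problems meet the same obstacle. Call a group of inputs *noise* if it is independent of the output and the remaining inputs taken together. Noise should have total index zero. Yet fourteen pairs of Gaussian noise variables, with correlation $0.9$ within each pair, receive a total HSIC index above $1/2$ in any model (Example 2.2). We show that there is essentially one way to avoid this.

Our main results are the following.

- **A classification** (Theorem 3.4). Every kernel sensitivity measure is either a weighted sum of squared cumulants or is overwhelmed by noise. Exactly one measure ignores noise and agrees with HSIC-ANOVA for independent inputs.
- **Dimension-free bounds** (Theorem 4.3). Under a Poincaré inequality, only cumulant measures can stay bounded as $p\to\infty$. Their weight at order $d$ must be at most $1/d!$ up to a geometric factor, and such weights suffice.
- **Optimal estimation** (Theorem 5.1). We give a quadratic-time estimator that needs no knowledge of the input law, and a matching lower bound. For the indices of [6, 15] with independent normal inputs, accuracy $\varepsilon$ takes $p^{\Theta(\log(1/\varepsilon))}$ samples (Corollary 5.2).

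The individual cumulant terms are known objects. They are embeddings of Streitberg's interaction measure [24], and have been used to test whether a joint law factorizes [3, 17, 22]. Classical characterizations of cumulants assume multilinearity [21, 24] or additivity under convolution [18]. Our functionals are quadratic in each variable, and their uniqueness comes from nonnegativity.

For a fixed domain, the minimax rate for estimating the square root of the HSIC is $n^{-1/2}$ [5, 12]. These results do not describe the loss of power observed in high dimensions [15, 25]. The case $d=1$ of our rate parallels the $\sqrt p$ sample complexity of explained variance in linear models [13].

## 2. Mathematical Preliminaries

### 2.1. Kernels and features

A *feature* is a bounded random element $\Phi$ of a real separable Hilbert space. Its *kernel* is $K(\omega,\omega')=\langle\Phi(\omega),\Phi(\omega')\rangle$. Taking direct sums of features adds their kernels. A bounded real random variable $h$ is a feature with kernel $h\otimes h$.

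An input $X_i$, equipped with a bounded measurable kernel $k_i$ whose reproducing kernel Hilbert space (RKHS) is separable, has the feature $\Phi_i=k_i(X_i,\cdot)$. The output has the feature $\Psi=\ell(Y,\cdot)$. We write $[p]=\{1,\dots,p\}$, ${\sim}A=[p]\setminus A$ and $\Phi_B=\bigotimes_{i\in B}\Phi_i$. Tensor factors are always arranged by their labels.

The Gaussian kernel $\exp(-\|x-x'\|^2/2\sigma^2)$ has features of norm one, and its feature map is $1/\sigma$-Lipschitz. We call it *standard* if $\sigma=1$. Products of Gaussian kernels on separable Hilbert spaces are characteristic, meaning that the mean of the feature determines the law [26, Theorem 3.1], [15, Section 2.2].

### 2.2. Cumulants and Appell polynomials

Let $\Pi(C)$ be the set of partitions of $C$. The joint cumulant of bounded scalar variables is
$$\operatorname{cum}(h_1,\dots,h_r)=\sum_{\pi\in\Pi([r])}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\mathbb E\prod_{j\in S}h_j .$$
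It is multilinear and additive over independent vectors. It vanishes if the variables split into two nonempty independent groups. With tensor products, the same formula defines
$$\kappa_B=\operatorname{cum}\big((\Phi_i)_{i\in B},\Psi\big),\qquad \kappa_\emptyset=\mathbb E\Psi .$$
With products of marginal laws, it defines Streitberg's signed measure $\Delta_B$, whose kernel embedding is $\kappa_B$.

For scalar features, $\kappa_B$ is the coefficient of $\prod_{i\in B}t_i$ in
$$\mathbb E[\Psi e^{t\cdot\Phi}]\big/\mathbb E[e^{t\cdot\Phi}].$$
It therefore measures the response of the output to a joint reweighting of the inputs in $B$. Clearing the denominator gives
$$\mathbb E[\Phi_A\otimes\Psi]=\sum_{B\subseteq A}\kappa_B\otimes\mathbb E\Phi_{A\setminus B}.\tag{2.1}$$
Expanding the reciprocal of the denominator gives
$$\kappa_B=\mathbb E[W_B\otimes\Psi],\qquad W_B=\sum_{C\subseteq B}\Phi_C\otimes b_{B\setminus C},\tag{2.2}$$
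where $b_\emptyset=1$ and $b_C=\sum_{\pi\in\Pi(C)}(-1)^{|\pi|}|\pi|!\bigotimes_{S\in\pi}\mathbb E\Phi_S$. Both identities extend to general features by taking coordinates.

The $W_B$ are the multivariate *Appell polynomials* [1]. They satisfy $\mathbb EW_B=0$ for $B\neq\emptyset$. For independent inputs, $W_B=\bigotimes_{i\in B}(\Phi_i-\mathbb E\Phi_i)$.

### 2.3. Problem setup

**Definition 2.1.** A *kernel sensitivity measure* assigns a number $D(\Phi_1,\dots,\Phi_p;\Psi)\in[0,\infty)$ to every finite family of features on a common probability space, subject to four conditions.

- **(A1) Invariance.** $D$ depends only on the joint law of the features. It is unchanged if the inputs are permuted, or if a feature is replaced by another with the same kernel.
- **(A2) Affinity.** $D$ is affine in each input kernel separately, and linear in the output kernel.
- **(A3) Deletion.** An input with zero kernel may be deleted, and $D=0$ when there are no inputs.
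- **(A4) Continuity.** $D$ is continuous under uniformly bounded almost sure convergence of the features.

We write $D(X_A,Y)$ when the kernels are understood. If $D(X,Y)>0$, we define the first-order and total indices as in [15]:
$$\mathbb F_A=\frac{D(X_A,Y)}{D(X,Y)},\qquad \mathbb T_A=1-\frac{D(X_{\sim A},Y)}{D(X,Y)}.$$

The augmented kernel of [15] has the feature $(1,\Phi_i-\mathbb E\Phi_i)$. The corresponding HSIC is thus
$$\operatorname{HSIC}^*(X_A,Y)=\sum_{\emptyset\ne B\subseteq A}\Big\|\operatorname{Cov}\Big(\bigotimes_{i\in B}(\Phi_i-\mathbb E\Phi_i),\Psi\Big)\Big\|^2.\tag{2.3}$$
For independent inputs, this is the HSIC-ANOVA decomposition. It defines a kernel sensitivity measure, as do the HSICs with kernels $\prod_i(1+k_i)$ and $\sum_i k_i$. Definition 2.1 does not require $D$ to be an HSIC, a squared norm, or a polynomial in the law.

The expansion (2.3) also holds for dependent inputs, but its terms then give credit to noise.

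**Example 2.2.** Append noise $Z$ to the inputs. The cross-covariance operator is tensored with the mean embedding of $Z$, so $\operatorname{HSIC}^*$ is multiplied by the squared norm of that embedding. For $m$ independent copies of a pair $(Z_1,Z_2)$, we obtain
$$\mathbb T_Z=1-(1+h)^{-m},\qquad h=\operatorname{HSIC}(Z_1,Z_2).$$
For standard normal variables with correlation $\varrho$ and standard Gaussian kernels,
$$h=(9-4\varrho^2)^{-1/2}-2(9-\varrho^2)^{-1/2}+\tfrac13 .$$
At $\varrho=0.9$ we have $h\approx0.0511$, and $m=14$ gives $\mathbb T_Z>1/2$.

## 3. Classification of kernel sensitivity measures

For nonnegative weights $c=(c_d)_{d\ge1}$, define the *cumulant measure*
$$D^c(X_A,Y)=\sum_{\emptyset\ne B\subseteq A}c_{|B|}\,\|\kappa_B\|^2.\tag{3.1}$$
Each $\|\kappa_B\|^2$ is a linear combination of expectations of products in which the output kernel and each kernel in $B$ occur once. Hence $D^c$ satisfies (A1)–(A4). We will show that no other measure withstands noise.

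### 3.1. Reduction to a polynomial

Fix a kernel sensitivity measure $D$, and put $V_B=\sum_{C\subseteq B}(-1)^{|B\setminus C|}D(X_C,Y)$. By Möbius inversion,
$$D(X_A,Y)=\sum_{\emptyset\ne B\subseteq A}V_B .$$

**Lemma 3.1.** *The term $V_B$ is additive and positively homogeneous in the output kernel and in each input kernel in $B$. Moreover, $V_B\ge0$. In particular, $D$ is monotone under marginalization.*

*Proof.* By (A3), $V_B$ is obtained from $D(X_B,Y)$ by applying $g(K_i)\mapsto g(K_i)-g(0)$ for each $i\in B$. This turns an affine function on a cone into an additive, positively homogeneous one. Multiplying every input kernel by $t>0$ changes $D(X_B,Y)$ into $\sum_{C\subseteq B}t^{|C|}V_C$. This is nonnegative for all $t$, so $V_B\ge0$. ∎

Fix $d\ge1$ and let $r=d+1$. For a finitely valued real random vector $h=(h_0,\dots,h_d)$, let $Q_d(h)$ be the value of $V_{[d]}$ when $\Psi=h_0$ and $\Phi_i=h_i$. Put $I=\{0,1,2\}^r\setminus\{0\}$. For $\alpha\in I$, let $z_\alpha(h)$ be the joint cumulant in which $h_j$ is repeated $\alpha_j$ times.

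**Lemma 3.2.** *There is a polynomial $q$ such that $Q_d(h)=q\big((z_\alpha(h))_{\alpha\in I}\big)$ for all finitely valued $h$. Each of its monomials $z_{\alpha^1}\cdots z_{\alpha^m}$ satisfies*
$$\alpha^1+\dots+\alpha^m=(2,\dots,2).\tag{3.2}$$

*Proof.* Let $\Omega_N$ be the uniform probability space on $N\ge2r$ points. Its kernels are the positive semidefinite matrices. By Lemma 3.1, $V_{[d]}$ extends uniquely to an $r$-linear form on symmetric matrices. Evaluating this form at the matrices $\frac12(u_j\otimes u_j'+u_j'\otimes u_j)$, $0\le j\le d$, gives a $2r$-linear form $L_N$ on $\mathbb R^N$.

By (A1), $L_N$ is invariant under permutations of $\Omega_N$. Its coefficient at a tuple in $\Omega_N^{2r}$ therefore depends only on which entries of the tuple coincide. The indicators of these coincidence patterns form a basis of the invariant forms. They are related by an invertible triangular transformation to the forms
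$$M_\pi(w_1,\dots,w_{2r})=\prod_{S\in\pi}\mathbb E\prod_{j\in S}w_j,\qquad\pi\in\Pi([2r]).$$
Thus $L_N=\sum_\pi a_\pi(N)M_\pi$, with unique coefficients.

Pulling back along an $N'$-to-one map $\Omega_{NN'}\to\Omega_N$ preserves joint laws. It therefore preserves each $M_\pi$ and, by (A1) and linearity, the values of $L$. Uniqueness gives $a_\pi(N)=a_\pi(NN')=a_\pi(N')$. Consequently
$$Q_d(h)=\sum_\pi a_\pi M_\pi(h_0,h_0,\dots,h_d,h_d)$$
whenever the law of $h$ has rational probabilities. For general finitely valued $h$, realize it as a step function on $[0,1)$, approximate the endpoints by rationals, and apply (A4).

Finally, express the moments in terms of cumulants. This preserves the number of occurrences of each $h_j$, which gives (3.2). ∎

### 3.2. The classification theorem

Call a law on $\{-1,0,1\}^r$ *nearly uniform* if its density with respect to the uniform law lies in $[2^{-1/2},2^{1/2}]$. Call it *split* if its coordinates form two nonempty independent groups.

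Many polynomials satisfying (3.2) vanish on all split laws. One example is $\operatorname{Cov}(h_0,h_1)\operatorname{Cov}(h_1,h_2)\operatorname{Cov}(h_2,h_0)$. The next lemma shows that nonnegativity leaves only one, up to scale.

**Lemma 3.3.** *If $Q_d$ vanishes on all nearly uniform split laws, then there is $c_d\ge0$ such that $Q_d(h)=c_d\operatorname{cum}(h_0,\dots,h_d)^2$ for every finitely valued $h$.*

*Proof.* The monomials $x^\alpha$, $\alpha\in\{0,1,2\}^r$, form a basis of the functions on $\{-1,0,1\}^r$. Hence the moments indexed by $I$ are affine coordinates on the signed measures of mass one on this set. These moments are related to the cumulants $z_\alpha$ by a polynomial bijection with polynomial inverse.

Let $z^\circ$ be the cumulant vector of the uniform law. It follows that every $z\in\mathbb R^I$ close to $z^\circ$ is the cumulant vector of exactly one law on $\{-1,0,1\}^r$, and that this law is nearly uniform. Note that $z^\circ_\alpha=0$ unless $\alpha=2e_j$ for some $j$.

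*Step 1: the monomials of $q$ are connected.* Divide $\{0,\dots,d\}$ into two nonempty sets. Call $z_\alpha$ *crossing* if the support of $\alpha$ meets both. Suppose that $z$ is close to $z^\circ$ and that its crossing coordinates vanish. The corresponding law has the same cumulants as the product of its two marginals, so it is split and $q(z)=0$.

Thus $q$ vanishes on a relatively open subset of the subspace where all crossing coordinates are zero, and hence on the whole subspace. So every monomial of $q$ contains a crossing variable, for every division into two sets.

*Step 2: only one monomial can be a square.* By (3.2), a monomial containing $z_{2e_j}$ has no other factor involving $j$. Step 1 excludes it. Thus $q$ involves only variables that vanish at $z^\circ$. By Lemma 3.1, it is nonnegative on a cube centered at the origin in these variables.

Suppose that all exponents in a monomial of $q$ are even. By (3.2), the monomial is $\prod_m z_{\alpha^m}^2$, where the $\alpha^m$ are the indicators of the blocks of a partition of $\{0,\dots,d\}$. Step 1 forces a single block. The only possibility is therefore $y^2$, where $y=z_{(1,\dots,1)}$.

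*Step 3: the other monomials vanish.* By (3.2), we can write
$$q=c_dy^2+yq_1+q_0,$$
where $c_d$ is constant and $q_0,q_1$ do not involve $y$. Setting $y=0$ shows that $q_0\ge0$ on the cube. Every monomial of $q_0$ has an odd exponent, so $q_0$ has integral zero over the cube. Hence $q_0=0$.

Now $c_dy^2+yq_1\ge0$ for small $y$ of either sign. This forces $q_1=0$ and $c_d\ge0$. ∎

We can now prove the main result.

**Theorem 3.4.** *For every kernel sensitivity measure $D$, exactly one of the following holds.*

**(a)** *$D=D^c$ for some nonnegative weights $c$. In this case $D((X,Z),Y)=D(X,Y)$ whenever $Z$ is independent of $(X,Y)$.*

**(b)** *There are a model $Y=f(X)$ and i.i.d. random vectors $Z^1,Z^2,\dots$ independent of $X$, with all variables real and all kernels standard Gaussian, such that*
$$D\big((X,Z^1,\dots,Z^m),Y\big)\to\infty\qquad\text{as }m\to\infty.$$
*In this case the first-order index of the whole of $X$ tends to $0$, and the total index of the noise tends to $1$.*

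*Proof.* Suppose first that every $Q_d$ vanishes on all nearly uniform split laws. The kernel of a finitely valued feature is a finite sum $\sum_e h_e\otimes h_e$ over its coordinates. Lemmas 3.1 and 3.3 then give
$$V_{[d]}=c_d\sum_{e_0,\dots,e_d}\operatorname{cum}(h_{0,e_0},\dots,h_{d,e_d})^2=c_d\|\kappa_{[d]}\|^2 .$$
Every feature is a bounded almost sure limit of finitely valued ones, so (A4) extends this identity to all features. Hence $D=D^c$. If $B$ meets a noise group, the variables in $\kappa_B$ split into two independent groups, and $\kappa_B=0$. This proves (a) and shows that it excludes (b).

Otherwise, $Q_d(h)>0$ for some $d$ and some $h$ with a nearly uniform split law. Let $X$ be the independent group containing $h_0$, let $Z$ be the other group, and put $Y=h_0$. The Gaussian Gram matrix on $\{-1,0,1\}$ is positive definite. So for some $\epsilon>0$, the Gaussian kernel of each $h_j$ is the sum of $\epsilon\,h_j\otimes h_j$ and another kernel. By Lemma 3.1, $V_{[d]}\ge\epsilon^rQ_d(h)$ for Gaussian kernels.

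Now append $m$ independent copies of $Z$ to $X$. By (A1), each copy supplies a distinct term $V_B$ of at least this size. All other terms are nonnegative, so $D\ge m\epsilon^rQ_d(h)$. This proves (b). ∎

**Corollary 3.5.** *Exactly one kernel sensitivity measure is unchanged by noise and agrees with (2.3) for independent inputs. It is*
$$D(X_A,Y)=\sum_{\emptyset\ne B\subseteq A}\|\kappa_B\|^2.$$

*Proof.* This measure has both properties, by Theorem 3.4 and (2.2). Any measure with both properties is some $D^c$. Take independent random signs $\Phi_1,\dots,\Phi_d$ and let $\Psi$ be their product. Then (3.1) equals $c_d$ and (2.3) equals $1$. ∎

**Remark.** By (2.2), $D^c$ is itself an HSIC, with input kernel
$$1+\sum_{\emptyset\ne B\subseteq A}c_{|B|}\langle W_B(x),W_B(x')\rangle .$$
The augmented kernel centers each input with respect to its marginal law. Theorem 3.4 says that products of features must also be centered with respect to the joint law.

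## 4. The cumulant HSIC sensitivity indices

### 4.1. Defining the sensitivity indices

For $D=D^c$, put $\mathbb S_B=c_{|B|}\|\kappa_B\|^2/D^c(X,Y)$ for $B\ne\emptyset$. These shares are nonnegative and sum to one. As for Sobol' indices with independent inputs,
$$\mathbb F_A=\sum_{\emptyset\ne B\subseteq A}\mathbb S_B,\qquad \mathbb T_A=\sum_{B\cap A\ne\emptyset}\mathbb S_B .$$
Noise has total index zero. The next result shows that the indices still detect active inputs.

**Proposition 4.1.** *Let all kernels be Gaussian and all weights positive.*

1. *$D^c(X_A,Y)=0$ if and only if $X_A$ and $Y$ are independent.*
2. *Let $X$ have a density on $\mathbb R^p$, and let $Y=f(X)$ with $f$ continuously differentiable. If $\mathbb T_i=0$, then $\partial_if(X)=0$ almost surely.*

*Proof.* Independence makes every $\kappa_B$ with $\emptyset\ne B\subseteq A$ vanish. Conversely, if these vanish, then (2.1) gives $\mathbb E[\Phi_A\otimes\Psi]=\mathbb E\Phi_A\otimes\mathbb E\Psi$. The product kernel is characteristic, so part 1 follows.

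If $\mathbb T_i=0$, then $\kappa_B=0$ whenever $i\in B$. By (2.1), the two sides of
$$\mathbb P_{X,Y}=\sum_{B\not\ni i}\Delta_B\otimes\mathbb P_{X_{\sim B}}\tag{4.1}$$
have the same embedding. Both have mass one, so the characteristic property, applied to the Jordan decomposition of their difference, proves (4.1).

Let $\Gamma=\{(x,f(x)):\partial_if(x)\ne0\}$. For $B\not\ni i$ and fixed $(x_B,y)$, the section of $\Gamma$ meets each line in direction $e_i$ in isolated points. The section is therefore Lebesgue null. Since $X_{\sim B}$ has a density, every term on the right of (4.1) gives $\Gamma$ mass zero. ∎

**Remark.** An input that is absent from $f$ but correlated with an active input can have a positive index. No nonzero kernel sensitivity measure avoids this. A measure that ignores every absent input must be some $D^c$, by Theorem 3.4. If $c_d>0$, take independent signs $X_1,\dots,X_d$, let $X_{d+1}$ be their product, and put $Y=X_{d+1}$. Then $\mathbb T_1>0$.

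### 4.2. Bounds independent of the dimension

Let $u=(u_1,\dots,u_p)$ be features, possibly with values in complex Hilbert spaces. A *multi-affine polynomial* is a function $F=\sum_{B\subseteq[p]}\langle u_B,a_B\rangle$ with deterministic $a_B$. Complex inner products are linear in the first argument. Let $\partial_iF$ be the vector of coefficients of the coordinates of $u_i$ in $F$. We say that $u$ satisfies $(\mathrm P_\Lambda)$ if
$$\operatorname{Var}F\le\Lambda\sum_{i=1}^p\mathbb E\|\partial_iF\|^2\qquad\text{for all multi-affine }F.$$

The following standard facts supply examples.

- A single feature of norm at most one satisfies $(\mathrm P_1)$.
- If independent groups each satisfy $(\mathrm P_\Lambda)$, then so does their union, by the Efron–Stein inequality.
- Multiplying the law by a density with values in $[1/t,t]$ multiplies $\Lambda$ by at most $t^2$.
- Suppose that $X$ satisfies the Poincaré inequality $\operatorname{Var}g(X)\le C_P\mathbb E\|\nabla g(X)\|^2$. By the chain rule, Gaussian features with bandwidths at least $\sigma$ satisfy $(\mathrm P_\Lambda)$ with $\Lambda=C_P/\sigma^2$.

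The last case includes strongly log-concave posteriors and Gaussian inputs $\mathcal N(\mu,\Sigma)$, for which $C_P=\|\Sigma\|_{\rm op}$. The correlations need not be small.

The next lemma is an instance of the familiar iteration of Poincaré inequalities (see, for example, [9]). The connection between Appell polynomials and Poincaré constants is also central in [2].

**Lemma 4.2.** *Let $u$ satisfy $(\mathrm P_\Lambda)$. Let $P_B=\sum_{C\subseteq B}u_C\otimes b_{B\setminus C}$ for deterministic tensors $b_C$ with $b_\emptyset=1$. Assume that $\mathbb EP_B=0$ for $1\le|B|\le d$. Then, for $0\le s\le d$,*
$$\mathbb E\Big|\sum_{|B|=s}\langle P_B,a_B\rangle\Big|^2\le s!\,\Lambda^s\sum_{|B|=s}\|a_B\|^2 .$$

*Proof.* The case $s=0$ is trivial. For $s\ge1$, the sum $F$ on the left has mean zero. The part of $P_B$ that contains $u_i$ is $u_i\otimes P_{B\setminus\{i\}}$. So coordinate $e$ of $\partial_iF$ is $\sum_{B\ni i}\langle P_{B\setminus\{i\}},a_B^{i,e}\rangle$, where $a_B^{i,e}$ is the corresponding slice of $a_B$. Apply $(\mathrm P_\Lambda)$ and the induction hypothesis, and use
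$$\sum_{i,e}\sum_{B\ni i}\|a_B^{i,e}\|^2=s\sum_B\|a_B\|^2.\qquad∎$$

**Theorem 4.3.**

1. *If the input features satisfy $(\mathrm P_\Lambda)$ and $\|\Psi\|\le1$, then for every $p$ and $d$,*
$$\sum_{|B|=d}\|\kappa_B\|^2\le d!\,\Lambda^d.\tag{4.2}$$
*In particular, the weights $c_d=\gamma^d/d!$ with $\gamma\Lambda<1$ give $D^c(X,Y)\le\gamma\Lambda/(1-\gamma\Lambda)$.*
2. *Conversely, let $D$ be a kernel sensitivity measure that is bounded over all models with real variables, standard Gaussian kernels and $(\mathrm P_{16})$. Then $D=D^c$ with $c_d=O(32^d/d!)$.*

*Proof.* Apply Lemma 4.2 to the $W_B$. By duality, $\sum_{|B|=d}\|\mathbb E[gW_B]\|^2\le d!\Lambda^d\,\mathbb Eg^2$ for every square-integrable $g$. Summing over the coordinates $g$ of $\Psi$ proves (4.2).

For part 2, the model constructed in Theorem 3.4(b) consists of independent, nearly uniform groups. It therefore satisfies $(\mathrm P_2)$. So (b) is excluded, and $D=D^c$.

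To bound the weights, take independent variables $\Theta\sim\operatorname{Exp}(1)$, $U$ uniform on $[0,1]$, and standard normal $Z_1,\dots,Z_m$. Let the inputs be $\Theta$, $U$ and $X_i=Z_i+\Theta/\sqrt m$, and put $Y=\mathbf 1\{U\le e^{-\Theta}\}$. The inputs are the image of a vector with Poincaré constant $4$ under a linear map of norm at most $2$. Hence $(\mathrm P_{16})$ holds.

The function $h(x)=xe^{-x^2/2}$ is a unit vector in the Gaussian RKHS, and $\mathbb Eh(Z_1+t)=8^{-1/2}te^{-t^2/4}$. The variables $Y,X_1,\dots,X_m$ are independent given $\Theta$. In a cumulant of distinct variables, we may therefore replace each by its conditional mean. Dominated convergence gives, as $m\to\infty$,
$$m^{d/2}\operatorname{cum}\big(Y,h(X_1),\dots,h(X_d)\big)\to8^{-d/2}\operatorname{cum}(e^{-\Theta},\Theta,\dots,\Theta)=-8^{-d/2}\frac{d!}{2^{d+1}} .$$
The last equality follows by differentiating $\mathbb Ee^{(t-1)\Theta}/\mathbb Ee^{t\Theta}=1-(2-t)^{-1}$ at zero.

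There are $\binom md$ such subsets, and $\|\ell(1,\cdot)-\ell(0,\cdot)\|^2>3/4$. Therefore
$$\liminf_{m\to\infty}D^c\ge\frac3{16}\,\frac{c_d\,d!}{32^d}\qquad\text{for every }d,$$
which proves part 2. ∎

In particular, no measure both agrees with HSIC-ANOVA for independent inputs and stays bounded on this class. The weights $\gamma^d/d!$ retain Proposition 4.1 and remove the dependence on dimension. With these weights, dropping all orders above $d$ changes $D^c$ by at most $(\gamma\Lambda)^{d+1}/(1-\gamma\Lambda)$.

### 4.3. Computing the sensitivity indices

Direct evaluation of (3.1) involves sums over subsets and partitions. We remove the partitions with Good's formula for cumulants [8, 16]. We remove the subsets with elementary symmetric polynomials, as is done for Shapley values of product kernels in [19]. Assume throughout that all features have norm at most one.

Fix an order $d$, and put $r=d+1$ and $\zeta=e^{2\pi\mathrm i/r}$. Divide $n$ i.i.d. samples of $(X,Y)$ into $N=\lfloor n/r\rfloor\ge2$ blocks of size $r$. Within a block, define
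$$u_i=\sum_{m=1}^r\zeta^m\Phi_i^{(m)},\qquad v=\sum_{m=1}^r\zeta^m\Psi^{(m)},\qquad\xi_B=\frac1r\,u_B\otimes v .$$
For a family $\mathcal S$ of $d$-element subsets, we estimate $H(\mathcal S)=\sum_{B\in\mathcal S}\|\kappa_B\|^2$ by averaging over ordered pairs of blocks:
$$\widehat H(\mathcal S)=\frac1{N(N-1)}\sum_{j\ne j'}\sum_{B\in\mathcal S}\operatorname{Re}\langle\xi_B^{j},\xi_B^{j'}\rangle.\tag{4.3}$$

**Proposition 4.4.** *The estimator (4.3) is unbiased. Under $(\mathrm P_\Lambda)$, with $\beta=d!(r\Lambda)^d$,*
$$\operatorname{Var}\widehat H(\mathcal S)\le\frac{4\beta H(\mathcal S)}N+\frac{2\beta r^{2d}|\mathcal S|}{N(N-1)} .$$

*Proof.* A joint cumulant of $s$ of the variables $u_i,v$ equals $\sum_m\zeta^{ms}$ times the cumulant of the original features. This factor is zero for $1\le s<r$ and equals $r$ for $s=r$. Expressing moments through cumulants gives $\mathbb Eu_B=0$ for $1\le|B|\le d$, and $\mathbb E\xi_B=\kappa_B$ for $|B|=d$. This proves unbiasedness.

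A multi-affine polynomial in $u$ is multi-affine in each sample $\Phi^{(m)}$, with partial derivatives $\zeta^m\partial_iF$. Apply the Efron–Stein inequality over the $r$ samples, and then $(\mathrm P_\Lambda)$ to real and imaginary parts. This shows that $u$ satisfies $(\mathrm P_{r\Lambda})$. Lemma 4.2 now applies with $P_B=u_B$.

Put $\xi=(\xi_B)_{B\in\mathcal S}$ and $\kappa=\mathbb E\xi$. Since $\|v\|\le r$, the Cauchy–Schwarz inequality in the output coordinate and Lemma 4.2 give
$$\mathbb E|\langle\xi,a\rangle|^2\le\beta\|a\|^2\qquad\text{for all }a.\tag{4.4}$$
Let $\xi'$ be an independent copy of $\xi$. Hoeffding's formula for the variance of a U-statistic gives
$$\operatorname{Var}\widehat H=\frac4N\,\mathbb E\big(\operatorname{Re}\langle\xi-\kappa,\kappa\rangle\big)^2+\frac2{N(N-1)}\,\mathbb E\big(\operatorname{Re}\langle\xi-\kappa,\xi'-\kappa\rangle\big)^2 .$$
Apply (4.4) to both terms, and use $\|\kappa\|^2=H(\mathcal S)$ and $\mathbb E\|\xi'-\kappa\|^2\le r^{2d}|\mathcal S|$. ∎

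No features need to be formed. For a pair of blocks, compute
$$\tilde k_i=\sum_{m,m'=1}^r\zeta^{m-m'}k_i\big(X_i^{(j,m)},X_i^{(j',m')}\big),$$
and define $\tilde\ell$ in the same way. Then $\langle\xi_B^j,\xi_B^{j'}\rangle=r^{-2}\tilde\ell\prod_{i\in B}\tilde k_i$.

The sum of these products over $|B|=d$ is $r^{-2}\tilde\ell\,e_d(\tilde k)$, where $e_d$ is the elementary symmetric polynomial. The sum over $B\ni i$ is $r^{-2}\tilde\ell\,\tilde k_i\,e_{d-1}(\tilde k_{\sim i})$. All these polynomials can be evaluated in $O(pd)$ operations from the recursion
$$e_s(\tilde k)=e_s(\tilde k_{\sim i})+\tilde k_i\,e_{s-1}(\tilde k_{\sim i}).$$
Each order therefore costs $O(n^2p)$ kernel evaluations and arithmetic operations, for all $p$ indices together.

## 5. Optimality of the estimator

Let $\mathcal P_p$ be the class of models $Y=f(X)$ with $p$ real inputs, a real output and standard Gaussian kernels, which satisfy $(\mathrm P_\Lambda)$ and $D^c(X,Y)\ge\tau$. Here $f$ is only assumed to be measurable. For $\mathbb T=(\mathbb T_1,\dots,\mathbb T_p)$, define
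$$\mathcal R(n,p)=\inf_{\widehat{\mathbb T}}\sup_{\mathcal P_p}\big(\mathbb E\|\widehat{\mathbb T}-\mathbb T\|_2^2\big)^{1/2},$$
where the infimum is over all estimators based on $n$ i.i.d. samples.

**Theorem 5.1.** *Let $c_1,c_d>0$, let $c_s=0$ for $s>d$, and let $\Lambda\ge1$. There is $\tau_0=\tau_0(c)>0$ such that, for $0<\tau\le\tau_0$, $p\ge d+3$ and $n\ge1$,*
$$\mathcal R(n,p)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{p^{d/2}}n\Big\},$$
*with constants depending only on $c,d,\Lambda,\tau$. The same holds for the vector of first-order indices.*

*The lower bound already holds for the single index $\mathbb T_1$ with known input law $\mathcal N(0,I_p)$, and it does not require $c_s=0$ for $s>d$. The upper bound holds for every $\tau>0$.*

### 5.1. Proof of the upper bound

Write $D=D^c(X,Y)$ and $G=D\,\mathbb T$, so that $G_i=\sum_{B\ni i}c_{|B|}\|\kappa_B\|^2$. Estimate $D$ and the $G_i$ order by order with (4.3). Each subset contributes to at most $d$ of the $G_i$. Proposition 4.4 and (4.2) therefore give, for $n\ge2(d+1)$,
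$$\mathbb E(\widehat D-D)^2+\mathbb E\|\widehat G-G\|_2^2\le C\big(n^{-1}+p^dn^{-2}\big).$$

The vector $\mathbb T$ lies in the convex set $\{t\in[0,1]^p:\sum_it_i\le d\}$, whose points have norm at most $\sqrt d$. Let $\widehat{\mathbb T}$ be the projection of $\widehat G/\widehat D$ onto this set. Put $\widehat{\mathbb T}=0$ if $\widehat D\le0$ or $n<2(d+1)$. The error never exceeds $2\sqrt d$. On the event $\widehat D\ge\tau/2$, it is at most
$$\frac2\tau\big(\|\widehat G-G\|_2+\sqrt d\,|\widehat D-D|\big).$$
The complementary event has probability at most $4\tau^{-2}\mathbb E(\widehat D-D)^2$. This proves the upper bound. The argument for first-order indices is identical. ∎

### 5.2. Proof of the lower bound

*Step 1: randomized models.* Let $X\sim\mathcal N(0,I_p)$, $s_i=\operatorname{sign}X_i$, $s_B=\prod_{i\in B}s_i$ and $J=\{4,\dots,p\}$. For $g:\{\pm1\}^J\to[-1,1]$, let $Y\in\{\pm1\}$ have conditional mean
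$$\mathbb E[Y\mid X]=m(s)=\frac{1+s_2}2\,s_1+\frac{1-s_2}2\,g(s_J).$$
Write $\mathbb P_g$ for the law of the sample, $\hat m(B)=\mathbb E[ms_B]$ and $\hat g(B)=\mathbb E[gs_B]$.

Put $w=\frac12(\ell(1,\cdot)-\ell(-1,\cdot))$, $\delta=\|w\|^2>0$ and $\lambda=\|\mathbb E[s_1\Phi_1]\|^2\in(0,1)$. Since $\Psi$ equals $Yw$ plus a constant, (2.2) gives $\|\kappa_B\|^2=\delta\lambda^{|B|}\hat m(B)^2$ for $B\neq\emptyset$. The only contributing subsets that contain $1$ are $\{1\}$ and $\{1,2\}$. Hence
$$\mathbb T_1(g)=\frac a{a+R(g)},\qquad a=\frac\delta4(c_1\lambda+c_2\lambda^2),\tag{5.1}$$
where the contribution $R(g)$ of the remaining subsets satisfies
$$R(g)\ge\frac{\delta c_d\lambda^d}4\sum_{B\subseteq J,\,|B|=d}\hat g(B)^2.\tag{5.2}$$
In this family $\mathbb F_1$ is a fixed positive multiple of $\mathbb T_1$, so the argument below covers both indices. Set $\tau_0=a/2$.

*Step 2: passage to deterministic models.* Suppose that an estimator $\widehat T$ of $\mathbb T_1$ has mean squared error at most $\rho^2$ on the models in $\mathcal P_p$ with standard normal inputs. We claim that, for all $g$ and all $\epsilon>0$,
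$$\mathbb P_g\big(|\widehat T-\mathbb T_1(g)|\ge\epsilon/2\big)\le16\rho^2/\epsilon^2.\tag{5.3}$$

Divide the range of $X_3$ into $M$ cells of equal probability. Attach independent uniform variables $U_j\in[-1,1]$ to the cells. For $x_3$ in cell $j$, let $f_U(x)=1$ if $U_j\le m(s)$, and $f_U(x)=-1$ otherwise.

Given a design whose points lie in distinct cells, averaging over $U$ produces the same law of outputs as $\mathbb P_g$. So the averaged law of the sample is within $n^2/M$ of $\mathbb P_g$ in total variation.

As a function of $U$, each cumulant $\mathbb E_X[f_UW_B]\otimes w$ is a sum of $M$ independent terms of norm $O(1/M)$. Its mean is the cumulant of the randomized model. Thus, as $M\to\infty$ with $n$ and $p$ fixed, the model $f_U$ belongs to $\mathcal P_p$ and has index within $\epsilon/4$ of $\mathbb T_1(g)$, with probability tending to one. Chebyshev's inequality now gives (5.3).

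Fix $g_0$ and a prior on $g$ under which $|\mathbb T_1(g)-\mathbb T_1(g_0)|\ge\epsilon$ with probability at least $\alpha$. Let $\overline{\mathbb P}$ be the corresponding mixture. By (5.3), the event $|\widehat T-\mathbb T_1(g_0)|<\epsilon/2$ has probability at least $1-16\rho^2/\epsilon^2$ under $\mathbb P_{g_0}$, and at most $1-\alpha+16\rho^2/\epsilon^2$ under $\overline{\mathbb P}$. Therefore
$$\rho^2\ge\frac{\epsilon^2}{32}\big(\alpha-\operatorname{TV}(\mathbb P_{g_0},\overline{\mathbb P})\big).\tag{5.4}$$

*Step 3: the term $n^{-1/2}$.* For $g=ts_4$ we have $R(g)=at^2$, so $\mathbb T_1=(1+t^2)^{-1}$. Compare $t=1/2$ with $t=1/2+1/(4\sqrt n)$. The indices differ by at least $1/(8\sqrt n)$. The Kullback–Leibler divergence between the sample laws is at most $1/12$, so their total variation distance is at most $1/4$. Now (5.4) with $\alpha=1$ gives $\rho\gtrsim n^{-1/2}$.

*Step 4: the term $p^{d/2}/n$.* Put $L=\binom{p-3}d\asymp p^d$ and $\theta^2=\frac1{50}\min\{1,\sqrt L/n\}$. Take $g_0=0$. With independent standard normal variables $\eta_B$ and $Z$, define the prior by
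$$P(s)=L^{-1/2}\sum_{B\subseteq J,\,|B|=d}\eta_Bs_B,\qquad g(s)=\mathbb E_Z\operatorname{sign}\big(\theta P(s)+\sqrt{1-\theta^2}\,Z\big).$$

We first bound the total variation distance. Condition on the design. Under $\overline{\mathbb P}$, the outputs at points with $s_2=-1$ are the signs of a centered Gaussian vector with covariance $I+\theta^2A\succeq\frac12I$. Here $A$ has zero diagonal, and
$$A_{jk}=L^{-1}\sum_Bs_B(X^{(j)})\,s_B(X^{(k)}),\qquad\mathbb EA_{jk}^2=1/L\quad(j\ne k).$$
Under $\mathbb P_{g_0}$, the same description holds with covariance $I$. The remaining outputs are the same under both laws.

Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the divergence between these Gaussian laws is at most $\theta^4\|A\|_F^2/2$. Averaging over the design and applying Pinsker's inequality gives
$$\operatorname{TV}(\mathbb P_{g_0},\overline{\mathbb P})\le\frac{\theta^2n}{2\sqrt L}\le\frac1{100}.$$

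It remains to separate the indices. Put $C_\eta=\mathbb E_X[gP]$ and $v_\eta=\mathbb E_XP^2=L^{-1}\sum_B\eta_B^2$. For fixed $s$, the variable $P(s)$ is standard normal, so $\mathbb EC_\eta=\theta\sqrt{2/\pi}$. Moreover, $0\le gP\le2\theta P^2/\sqrt\pi$ and $\mathbb Ev_\eta^2\le3$, so $\mathbb EC_\eta^2\le12\theta^2/\pi$.

By the Paley–Zygmund inequality, $C_\eta\ge\theta/\sqrt{2\pi}$ with probability at least $1/24$. By Markov's inequality, $v_\eta>48$ with probability at most $1/48$. So with prior probability at least $1/48$, the Cauchy–Schwarz inequality gives
$$\sum_{|B|=d}\hat g(B)^2\ge\frac{C_\eta^2}{v_\eta}\ge\frac{\theta^2}{96\pi}.$$
By (5.1) and (5.2), we may apply (5.4) with $\alpha=1/48$ and $\epsilon=R_0/(a+R_0)$, where $R_0=\delta c_d\lambda^d\theta^2/(384\pi)$. This yields
$$\rho\ge\frac1{60}\,\frac{R_0}{a+R_0}\gtrsim\min\{1,p^{d/2}/n\}.\tag{5.5}$$
Together with Step 3, this proves the theorem. ∎

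### 5.3. The cost of the original HSIC indices

Consider the total index $\mathbb T_1$ of [6, 15], for inputs $\mathcal N(0,I_p)$ and standard Gaussian kernels. Fix $0<\tau\le\tau_0$. Let $n(p,\varepsilon)$ be the least sample size that permits root mean squared error $\varepsilon$ over all models with $\operatorname{HSIC}^*(X,Y)\ge\tau$.

**Corollary 5.2.** *There are constants $C_1,C_2>0$ such that, for all sufficiently small $\varepsilon$ and all $p\ge p_0(\varepsilon)$,*
$$p^{C_1\log(1/\varepsilon)}\le n(p,\varepsilon)\le p^{C_2\log(1/\varepsilon)} .$$

*Proof.* The inputs are independent, so $\operatorname{HSIC}^*=D^c$ with $c\equiv1$. By (5.5), the error is at least an absolute constant times $\lambda^d$ whenever $n\le\binom{p-3}d^{1/2}$. Taking $d$ to be a small multiple of $\log(1/\varepsilon)$ gives the lower bound.

For the upper bound, the variables $\langle W_B,a_B\rangle$ are orthogonal for distinct $B$, and $\mathbb E\|W_B\|^2=(1-3^{-1/2})^{|B|}\le2^{-|B|}$. Duality gives $\sum_{|B|=s}\|\kappa_B\|^2\le2^{-s}$. Dropping all orders above $d$ therefore changes $D^c$ by at most $2^{-d}$, and $\mathbb T_1$ by at most $2^{-d}/\tau$. Apply the upper bound of Theorem 5.1 with $d=\lceil\log_2(2/(\tau\varepsilon))\rceil$ and with $\tau/2$ in place of $\tau$. ∎

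## 6. Conclusions

Among measures that depend affinely on each kernel, resistance to noise determines the ANOVA terms for dependent inputs up to one weight per order. The terms are squared cumulants. Unit weights give the unique extension of HSIC-ANOVA, while the weights $\gamma^d/d!$ give a measure that stays bounded in every dimension under a Poincaré inequality. For fixed accuracy, resolving interactions up to order $d$ takes on the order of $p^{d/2}$ samples, and an estimator with quadratic cost attains this.

The classification does not cover indices defined through conditional distributions, such as the Sobol' indices of [14]. The lower bounds concern i.i.d. samples from models with no smoothness or sparsity assumption, so designed experiments or structured models may allow faster rates. The constants in Proposition 4.4 grow quickly with $d$, and we have not studied the estimator numerically.
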